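# THE OPTIMAL GENERIC CONVERGENCE RATE FOR MONOTONE MIXED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best asymptotic rate at which a monotone mixed variational inequality in $\mathbb R^n$ can be solved when its linear term is generic. The cost mapping need only be monotone and Lipschitz continuous, and the closed convex term and feasible set are arbitrary. We give a randomized proximal secant algorithm with the following property. For Lebesgue-almost every linear term for which a solution exists, almost surely, the algorithm uses asymptotically one proximal operator and one evaluation per iteration, and its error after $N$ evaluations is eventually at most $\theta_N^N$. Here $\{\theta_N\}$ is a nonincreasing square-summable sequence that depends on the problem and the run. Conversely, for every such sequence and every randomized method, there is a strongly monotone problem on which the error is eventually at least $\theta_N^N$ for almost every linear term. In particular, as $\varepsilon\to0$, accuracy $\varepsilon$ generically costs at most $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations, and the constant 2 is optimal in every dimension.

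**Keywords:** *Mixed variational inequality; proximal operator; secant method; superlinear convergence; oracle lower bound.*

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, let $g$ be a proper lower semicontinuous convex function, and let $f:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous. The mixed variational inequality with linear term $v\in\mathbb R^n$ is the problem

$$\text{find } x^*\in C\cap\operatorname{dom}g \text{ such that }\ \langle f(x^*)-v,x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in C. \tag{1}$$

Thang, Khoa and Tuyet [1] solved (1) with one proximal operator per iteration, by adding a Halpern anchor to the projection and contraction method [2], [3]. They proved convergence without a rate. Their Lemma 3 implies $\alpha_k\|x^0-x^*\|\le\|x^{k+1}-x^*\|+\|x^k-x^*\|$ for anchor weights with $\sum\alpha_k=\infty$, so in general their errors are not even summable. This raises the question of how fast any method can be with the same information and the same assumptions.

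For a fixed $v$, the worst case requires at least order $\ln(1/\varepsilon)$ evaluations, even for strongly monotone problems on the line [4]. For typical data, several results establish linear convergence. Rockafellar [5] proved generic linear convergence of the proximal point algorithm. Anagnostides and Sandholm [6] and Xiong [7] obtained linear rates with polynomial constants for perturbed matrix games and for random linear programs, respectively.

Superlinear results for Newton and quasi-Newton methods use additional regularity, such as semismoothness [8] or strict differentiability at the solution [9]. Newton's method can fail for Lipschitz equations without such regularity [10, Chapter 7]. Rates of the form $(c/N)^{N/2}$, whose analysis goes back to [11], are known for strongly convex functions and strongly monotone mappings with a Lipschitz Hessian or Jacobian [12], [13]. Average-case lower bounds for zeros of smooth scalar functions were obtained in [14].

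In this paper we find the exact asymptotic rate for almost every $v$, with no additional regularity.

- For every $f,g,C$ and almost every $v$ for which (1) is solvable, our algorithm almost surely has error at most $\theta_N^N$ for all large $N$, for some nonincreasing $\{\theta_N\}$ with $\sum\theta_N^2<\infty$ (Theorem 1). Thus it eventually beats $(c/N)^{N/2}$ for every $c>0$.
- No method can guarantee any one such sequence chosen in advance, even for unconstrained strongly convex minimization (Theorem 2).

Rademacher's theorem alone would give local superlinear convergence of a finite-difference method, with $n+1$ evaluations per step and no rate. Our contribution is the rate, its attainment with asymptotically one evaluation per step, and its optimality. Unlike the bounds of [6], [7], ours are asymptotic.

The algorithm applies Wolfe's secant method [15] to a version of Robinson's normal map [16]. It moves each secant point randomly by a self-adjusting amount and uses the contraction step of [1] as a safeguard. In place of smoothness we use two square-function estimates, of the types found in [17] and [18].

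## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm, and $B(z,r)$ is a closed ball. "Almost every" refers to Lebesgue measure and "almost surely" to random choices. The letter $c$ denotes positive constants that may change from line to line and do not depend on the running indices. They are deterministic in bounds on expectations, and may depend on the outcome in almost sure statements.

**Definition 1.** For $\lambda>0$, the proximal operator of $\lambda g$ on $C$ is
$$P(z)=\operatorname*{argmin}_{x\in C}\left\{\lambda g(x)+\tfrac12\|x-z\|^2\right\}.$$

A point $x\in C\cap\operatorname{dom}g$ equals $P(z)$ exactly when $\langle x-z,y-x\rangle+\lambda g(y)-\lambda g(x)\ge0$ for all $y\in C$. The operator $P$ is firmly nonexpansive, so $P$ and $I-P$ are nonexpansive.

**Definition 2.** A *method* knows $v,g,C$ and a Lipschitz constant of $f$, and evaluates $f$ at successive points. After $N$ evaluations it reports a point $\tilde x_N$. Each query and report is a measurable function of $v$, the earlier answers and a random seed.

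**Lemma 1.** *Let $X_1,\dots,X_k\ge0$ be adapted to a filtration $\{\mathcal F_i\}$, with $\mathbb E[X_i\mid\mathcal F_{i-1}]\le c$. Then $\mathbb P(X_1\cdots X_k>(2c)^k)\le2^{-k}$.*

*Proof.* The product has mean at most $c^k$. Apply Markov's inequality. □

Put $b_1=2$ and $b_{l+1}=b_l+\lceil\log_2b_l\rceil$. We call $[b_l,b_{l+1}]$ the $l$th *block*.

**Lemma 2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. For almost every $z$, the derivative $D\Phi(z)$ exists and there are matrices $J_j\to D\Phi(z)$, $j\ge0$, such that the numbers*
$$\beta_j^2=2^{j(n+2)}\int_{\|h\|\le2^{-j}}\|\Phi(z+h)-\Phi(z)-J_jh\|^2\,dh,\qquad \omega_l=\max_{b_l\le j,j'\le b_{l+1}}\|J_j-J_{j'}\|$$
*satisfy $\sum_j\beta_j^2<\infty$ and $\sum_l\omega_l^2<\infty$.*

*Proof.* The assertion is local, so after multiplying by a cutoff we may assume that $\Phi$ has compact support. Choose a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. Let $\psi_j$ be the convolution kernel with Fourier multiplier $\chi(2^{-j}\xi)$, and put $J_j=\psi_j*D\Phi$. By Rademacher's theorem and the approximate identity theorem, $J_j\to D\Phi$ almost everywhere.

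For $\|h\|\le2^{-j}$,
$$\left|e^{i\langle h,\xi\rangle}-1-i\langle h,\xi\rangle\chi(2^{-j}\xi)\right|\le4\min\{4^{-j}\|\xi\|^2,1\}.$$
Also $\sum_j4^j\min\{16^{-j}\|\xi\|^4,1\}\le c\|\xi\|^2$. Plancherel's theorem therefore gives $\int\sum_j\beta_j^2\,dz\le c\|D\Phi\|_{L^2}^2$.

Let $G_l$ be the part of $D\Phi$ with frequencies $2^{b_l}\le\|\xi\|\le2^{b_{l+1}+1}$. For $j,j'$ in the $l$th block, $J_j-J_{j'}=(\psi_j-\psi_{j'})*G_l$. Hence $\omega_l$ is at most a constant times the Hardy–Littlewood maximal function of $G_l$, and $\|\omega_l\|_{L^2}\le c\|G_l\|_{L^2}$ [19, Chapters I and III]. The annuli have bounded overlap, so $\int\sum_l\omega_l^2\,dz\le c\|D\Phi\|_{L^2}^2$. Both sums are thus finite almost everywhere. □

## 3. Proximal Secant Algorithm

In this section we assume:

$(A_1)$ $f$ is monotone and $L$-Lipschitz continuous on $\mathbb R^n$, $C$ is closed and convex, and $g$ is proper, convex and lower semicontinuous with $C\cap\operatorname{dom}g\ne\emptyset$;

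$(A_2)$ problem (1) has a solution.

Fix $\lambda\in(0,1/L)$ and define
$$\Phi(z)=z-P(z)+\lambda f(P(z)),\qquad F(z)=\Phi(z)-\lambda v.$$
One value of $F$ costs one proximal operator and one evaluation of $f$. By the characterization of $P$, the solutions of (1) are exactly the points $P(z)$ with $F(z)=0$. The mapping $F$ is 2-Lipschitz continuous. Firm nonexpansiveness of $P$ and monotonicity of $f$ give
$$\langle F(z)-F(z'),P(z)-P(z')\rangle\ge0. \tag{2}$$

**Safeguard** $S(u^0,\varepsilon)$. For $i=0,1,\dots$, compute
$$\zeta^i=u^i-\lambda(f(u^i)-v),\qquad y^i=P(\zeta^i),\qquad d^i=F(\zeta^i).$$
If $\|d^i\|\le\varepsilon$, return $\zeta^i$. Otherwise put $u^{i+1}=u^i-\rho_id^i$, where $\rho_i=\langle u^i-y^i,d^i\rangle/\|d^i\|^2$.

Since $d^i=u^i-y^i-\lambda(f(u^i)-f(y^i))$, this is the iteration of [1] without its anchor.

**Algorithm.** Choose affinely independent $z^0,\dots,z^n$. For $0\le i\le n$, put $s_i=1+\max_{0\le l\le n}\|F(z^l)\|$ and $\gamma_i=T_i=1$. Start with $k=n$. The iterates are $x^k=P(z^k)$.

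*Step 1.* Let $p_{k-n},\dots,p_k$ be the gradients of the barycentric coordinates of the simplex with vertices $z^{k-n},\dots,z^k$. Put
$$B_k=\sum_{i=k-n}^kF(z^i)p_i^{\top},\qquad \Lambda_k=\sum_{i=k-n}^kT_i^{n/2}\big(1+s_i\|p_i\|\big).$$
If $B_k$ is invertible and $\|B_k^{-1}F(z^k)\|\le\sqrt{s_k}$, set $\hat z^k=z^k-B_k^{-1}F(z^k)$. Otherwise set $\hat z^k=z^k$.

*Step 2.* Put $r_k=\min\{1,\gamma_k\Lambda_k\}s_k/8$. Draw $w^k$ uniformly from $B(\hat z^k,r_k)$ and set
$$s_{k+1}=\min\big\{s_k/2,\ \max\{\|F(w^k)\|,4r_k\}\big\}.$$
If $\|F(w^k)\|\le s_k/2$, set $z^{k+1}=w^k$. Otherwise compute $\zeta=S(x^k,s_k/4)$, draw $z^{k+1}$ uniformly from $B(\zeta,s_k/8)$, and evaluate $F(z^{k+1})$.

*Step 3.* Put
$$\gamma_{k+1}=\max\Big\{\frac{\gamma_k}2,\ \frac1{k+1},\ \frac{s_{k+1}}{\Lambda_ks_k}\Big\},\qquad T_{k+1}=\frac{2\gamma_{k+1}}{\gamma_k}.$$
Increase $k$ by one and return to Step 1.

Here $s_k$ bounds the residual and $\gamma_k$ estimates the nonlinearity at the current scale. The factor $T_k$ records how much too small the last random displacement was, and $\Lambda_k$ bounds the amplification of errors by interpolation.

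**Lemma 3.** *For every solution $x^*$, the safeguard stops after at most $1+4\|u^0-x^*\|^2/\varepsilon^2$ rounds, and its output satisfies*
$$\|P(\zeta)-x^*\|\le\|u^0-x^*\|+\varepsilon/(1-\lambda L).$$

*Proof.* We argue as in [1, Lemma 3]. From $\|d^i-(u^i-y^i)\|\le\lambda L\|u^i-y^i\|$ we obtain $\rho_i\ge1/2$ and $\|u^i-y^i\|\le\|d^i\|/(1-\lambda L)$. By (2), $\langle d^i,y^i-x^*\rangle\ge0$. Hence
$$\|u^{i+1}-x^*\|^2\le\|u^i-x^*\|^2-\rho_i^2\|d^i\|^2\le\|u^i-x^*\|^2-\tfrac14\|d^i\|^2.$$
Both claims follow. □

**Lemma 4.** *Almost surely the algorithm is well defined, $\{x^k\}$ converges to a solution, and for $k\ge n$,*
$$\|F(z^k)\|\le s_k,\qquad \frac{s_k}{2k}\le s_{k+1}\le\frac{s_k}2,\qquad s_{k+1}\le\gamma_{k+1}\Lambda_ks_k, \tag{3}$$
$$s_{k+1}\le4T_{k+1}r_k,\qquad T_k\ge1,\qquad \prod_{i\le k}T_i\le2^k. \tag{4}$$

*Proof.* Given the past, each new point has a density, so the simplices are almost surely nondegenerate. By induction, $1/k\le\gamma_k\le1$, $T_k\ge1$ and $\Lambda_k\ge1$. Moreover $4r_k\le s_{k+1}\le s_k/2$. After a safeguard call, $\|F(z^{k+1})\|\le s_k/4+2s_k/8=s_{k+1}$. Together with Step 3, these facts give (3).

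If $\gamma_k\Lambda_k\ge1$, then $s_{k+1}=4r_k$. Otherwise $\gamma_{k+1}\Lambda_ks_k=4T_{k+1}r_k$. The product of the $T_i$ telescopes, which completes (4).

By Step 1 and Lemma 3, every solution $x^*$ satisfies
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\sqrt{s_k}+cs_k.$$
The added terms are summable, so $\|x^k-x^*\|$ converges. The identity
$$z=P(z)-\lambda\big(f(P(z))-v\big)+F(z) \tag{5}$$
shows that $\{z^k\}$ is bounded. It has a cluster point $z$, and $F(z)=0$ by (3). Taking $x^*=P(z)$ proves convergence. □

**Lemma 5.** *There is a null set $V$, depending only on $f,g,C,\lambda$, with the following property. If $v\notin V$ satisfies $(A_2)$, then $F$ has a unique zero $z^*$, the conclusion of Lemma 2 holds at $z^*$, and $D\Phi(z^*)$ is invertible. Moreover, for some $\kappa,\varepsilon_0>0$,*
$$\|z-z^*\|\le\kappa\|F(z)\|\quad\text{whenever }\|F(z)\|\le\varepsilon_0. \tag{6}$$

*Proof.* Let $Z$ be the set of points where the conclusion of Lemma 2 fails or $D\Phi$ is singular. By the area formula for Lipschitz maps [20], $V=\lambda^{-1}\Phi(Z)$ is null. Let $v\notin V$, let $z^*$ be a zero of $F$, and put $J=D\Phi(z^*)$ and $x^*=P(z^*)$.

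We claim that $F(z_i)\to0$ implies $P(z_i)\to x^*$. If not, then along a subsequence $\|P(z_i)-x^*\|\ge\delta>0$, and the directions of $P(z_i)-x^*$ converge to a unit vector $u$. Put $z(t)=z^*+tJ^{-1}u$. Apply (2) to $z(t)$ and $z_i$, divide by $\|P(z_i)-x^*\|$ and let $i\to\infty$. This gives
$$\langle F(z(t)),u\rangle\le\delta^{-1}\|F(z(t))\|\,\|z(t)-z^*\|=O(t^2).$$
The left side is $t+o(t)$, which is a contradiction as $t\downarrow0$.

By (5), $F(z_i)\to0$ therefore implies $z_i\to z^*$. So the zero is unique, and (6) follows from differentiability at $z^*$ and invertibility of $J$. □

Now fix such a $v$, and take $J_j,\beta_j,\omega_l$ at $z^*$. Let $\mathcal F_k$ be the history up to the choice of $z^k$. The number
$$t_{k+1}=\min\{s_k/2,\ \|F(\hat z^k)\|+4r_k\}$$
is $\mathcal F_k$-measurable. Since $\|F(w^k)-F(\hat z^k)\|\le2r_k$, we have $s_{k+1}\le t_{k+1}\le3s_{k+1}$, and hence $t_{k+2}\le t_{k+1}/2$.

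Define the integer $j_k$ by $2^{-j_k-1}<\kappa t_k\le2^{-j_k}$. By (3) and (6), there is a deterministic $k_0$ such that, for $k\ge k_0$,
$$2\le j_k<j_{k+1},\qquad \kappa s_k\le2^{-j_k}\le6\kappa s_k,\qquad z^k\in Q_k:=B(z^*,2^{-j_k}). \tag{7}$$
For these $k$, put
$$e_k=\frac{\|F(z^k)-J_{j_k}(z^k-z^*)\|}{T_k^{n/2}s_k},\qquad \delta_k=\|J_{j_{k+1}}-J_{j_k}\|.$$

**Lemma 6.** *Almost surely, $\sum_ke_k^2<\infty$ and $\prod_{i=n}^k\Lambda_i\le c^k$.*

*Proof.* Let $k\ge k_0$. Since $r_k\le s_k/8$, the conditional density of $z^{k+1}$ given $\mathcal F_k$ is at most $cr_k^{-n}$. By (4) and (7), $T_{k+1}^{-1}\le24\kappa r_k2^{j_{k+1}}$. Thus every nonnegative function $\varphi$ determined by $\mathcal F_k$ satisfies
$$\mathbb E\big[T_{k+1}^{-n}\varphi(z^{k+1})\mid\mathcal F_k\big]\le c\,2^{nj_{k+1}}\int_{Q_{k+1}}\varphi. \tag{8}$$
In particular, $\mathbb E[e_{k+1}^2\mid\mathcal F_k]\le c\beta_{j_{k+1}}^2$. The $j_k$ are distinct, so $\mathbb E\sum_{k>k_0}e_k^2\le c\sum_j\beta_j^2<\infty$.

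For the second claim, put
$$H_k=\operatorname{aff}\{z^{k-n},\dots,z^{k-1}\},\qquad H'_k=\operatorname{aff}\{z^*,z^{k-n+1},\dots,z^{k-1}\},$$
$$Y_k=\max\Big\{1,\ \frac{s_k}{\operatorname{dist}(z^k,H_k)},\ \frac{s_k}{\operatorname{dist}(z^k,H'_k)}\Big\}.$$
For a proper affine subspace $H$, the integral of $\operatorname{dist}(\cdot,H)^{-1/2}$ over a ball of radius $r$ is at most $cr^{n-1/2}$. So (7) and (8) give $\mathbb E[T_k^{-n}Y_k^{1/2}\mid\mathcal F_{k-1}]\le c$ for $k>k_0$. By Lemma 1, the Borel–Cantelli lemma and (4), almost surely $\prod_{k_0<i\le k}Y_i\le c^k$.

Let $k>k_0+n$ and $\Delta(z)=|\det[z^{k-n}-z,\dots,z^{k-1}-z]|$. Computing a volume as a product of successive heights gives
$$\Delta(z^*)\ge\prod_{i=k-n}^{k-1}\frac{s_i}{Y_i}.$$
The function $\Delta$ is proportional to the distance from $H_k$, and
$$\operatorname{dist}(z^*,H_k)\le\operatorname{dist}(z^k,H_k)+\kappa s_k\le(1+\kappa Y_k)\operatorname{dist}(z^k,H_k).$$
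Hence the matrix with columns $(z^i-z^k)/s_i$, $k-n\le i<k$, has determinant of absolute value at least $c/\prod_{i=k-n}^kY_i$. Its columns have norm at most $2\kappa$, and its inverse has rows $s_ip_i^\top$. Cramer's rule gives $s_i\|p_i\|\le c\prod_{l=k-n}^kY_l$ for $i<k$. The same holds for $i=k$, because $p_k=-\sum_{i<k}p_i$ and $s_k\le s_i$. Therefore
$$\Lambda_k\le c\prod_{i=k-n}^kT_i^{n/2}Y_i.$$
Multiplying these inequalities and using (4) finishes the proof. □

**Lemma 7.** *The sums $\Gamma_K=\sum_{k=1}^K\gamma_k$ satisfy*
$$\Gamma_K\le c+c\sum_{k_0\le k<K}\Big(e_k+\delta_k+\frac1k\Big).$$

*Proof.* Let $k$ be large. Put $J=J_{j_k}$ and $\eta_k=\sum_{i=k-n}^k(e_i+\delta_i)$. For $k-n\le i\le k$, the vector $\xi_i=F(z^i)-J(z^i-z^*)$ satisfies
$$\|\xi_i\|\le T_i^{n/2}s_ie_i+\kappa s_i(\delta_i+\dots+\delta_{k-1})\le c\eta_kT_i^{n/2}s_i.$$
Interpolation on a simplex reproduces affine maps, so $B_k-J=\sum_i\xi_ip_i^\top$. Consequently,
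$$\|B_k-J\|\le c\eta_k\Lambda_k,\qquad\|\xi_k\|\le c\eta_k\Lambda_ks_k.$$

The $J_j$ converge to an invertible matrix. Hence there is $c_0>0$ such that $\eta_k\Lambda_k\le c_0$ implies $\|B_k^{-1}\|\le c$. In that case $\|B_k^{-1}F(z^k)\|\le cs_k\le\sqrt{s_k}$, and
$$\hat z^k-z^*=B_k^{-1}\big((B_k-J)(z^k-z^*)-\xi_k\big).$$
It follows that $\|F(\hat z^k)\|\le c\eta_k\Lambda_ks_k$. Since $s_{k+1}\le t_{k+1}$,
$$s_{k+1}\le(c\eta_k+\gamma_k/2)\Lambda_ks_k.$$
This inequality also holds when $\eta_k\Lambda_k>c_0$, because $s_{k+1}\le s_k/2$. Step 3 now gives $\gamma_{k+1}\le\gamma_k/2+c\eta_k+1/k$. Sum over $k$. □

Put $E_m=\{k:2^m\le k<2^{m+1}\}$. Call $k\in E_m$ *slow* if $s_{k+1}>2^{-m/8}s_k$. From now on, only sufficiently large $m$ are considered.

**Lemma 8.** *Almost surely, $E_m$ contains at most $c2^m/m$ slow indices, and*
$$\sum_m2^{-m}\Big(\sum_{k\in E_m}\delta_k\Big)^2<\infty.$$

*Proof.* Say that $k$ *meets* a block if $[j_k,j_{k+1}]$ intersects it. By (3) and (7),
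$$1\le j_{k+1}-j_k\le\log_2(12k),$$
so $k-c\le j_k\le ck\ln k$. The blocks met by indices in $E_m$ therefore have lengths between $m/2$ and $2m$, and each such index meets at most $c$ blocks.

For a given $m$, let $\nu_l$ be the number of $k\in E_m$ that meet block $l$. Then $\nu_l\le cm$ and $\sum_l\nu_l\le c2^m$. Put $\Omega_m=\sum_{l:\nu_l>0}\omega_l^2$. Each block contributes to at most two of the $\Omega_m$, so $\sum_m\Omega_m<\infty$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_{k\in E_m}\delta_k\le\sum_l\nu_l\omega_l\le\Big(\Omega_m\sum_l\nu_l^2\Big)^{1/2}. \tag{9}$$
Using $\sum_l\nu_l^2\le cm2^m$ in (9), together with Lemmas 6 and 7, we get the preliminary bound $\Gamma_{2^{m+1}}\le c\sqrt{m2^m}$.

By (3), a slow index has $\gamma_{k+1}>2^{-m/4}$ or $\Lambda_k>2^{m/8}$. The first alternative occurs at most $c\sqrt m\,2^{3m/4}$ times in $E_m$. The second occurs at most $c2^m/m$ times, by Lemma 6 and $\Lambda_i\ge1$. This proves the first claim.

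If $k\in E_m$ is not slow, (7) gives $j_{k+1}-j_k\ge m/8-3$. So at most $c$ such indices meet any one block. Let $\nu_l'$ count the slow indices of $E_m$ that meet block $l$. Then $\nu_l\le c+\nu_l'$, and
$$\sum_l\nu_l^2\le c\sum_l\nu_l+cm\sum_l\nu_l'\le c2^m.$$
Substitution in (9) proves the second claim. □

Let $\tilde x_N$ be the latest iterate $x^k$ for which $F(z^k)$ has been computed within $N$ evaluations of $f$.

**Theorem 1.** *Assume $(A_1)$. For every $v$ satisfying $(A_2)$, the iterates converge almost surely to a solution. For almost every such $v$, the solution $x^*$ is unique and the following hold almost surely.*

*(i) Computing $x^0,\dots,x^k$ takes $k+O(k/\ln k)$ proximal operators and $k+O(k/\ln k)$ evaluations of $f$.*

*(ii) There is a positive nonincreasing sequence $\{\theta_N\}$, depending on the problem and the run, such that*
$$\sum_N\theta_N^2<\infty\qquad\text{and}\qquad\|\tilde x_N-x^*\|\le\theta_N^N\quad\text{for all large }N.$$

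*Proof.* Convergence and uniqueness follow from Lemmas 4 and 5.

(i) A safeguard call forces $s_{k+1}=s_k/2$, so for large $k$ it occurs only at slow indices. By (6), $\|x^k-x^*\|\le\kappa s_k$, so Lemma 3 bounds each such call by $1+64\kappa^2$ rounds. Every other iteration computes one value of $F$. Lemma 8 now gives (i).

(ii) By Lemmas 6 and 8 and the Cauchy–Schwarz inequality, the numbers
$$\sigma_m=2^{-m/2}\sum_{k\in E_m}(e_k+\delta_k+1/k)$$
are square-summable. Lemma 7 gives
$$\hat\sigma_m:=2^{-m/2}\Gamma_{2^{m+1}}\le c2^{-m/2}+c\sum_{i\le m}2^{(i-m)/2}\sigma_i,$$
so $\sum\hat\sigma_m^2<\infty$ by Young's convolution inequality.

For $k\in E_m$, put $\vartheta_k=\sup_{i\ge m}2^{-i/2}\hat\sigma_i$. This sequence is nonincreasing, satisfies $\vartheta_k\ge\Gamma_k/k\ge1/k$, and has
$$\sum_k\vartheta_k^2\le\sum_m2^m\sum_{i\ge m}2^{-i}\hat\sigma_i^2\le2\sum_i\hat\sigma_i^2<\infty.$$
By (3), Lemma 6 and the arithmetic–geometric mean inequality,
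$$\|x^k-x^*\|\le\kappa s_n\prod_{i=n}^{k-1}\Lambda_i\gamma_{i+1}\le c^k(\Gamma_k/k)^k\le(c\vartheta_k)^k.$$

If $\tilde x_N=x^k$, then $0\le N-k\le ck/\ln k$ by (i). Hence $\vartheta_k^{\,k-N}\le k^{N-k}\le e^{ck}$, and $k\ge N/2$ for large $N$. So (ii) holds with $\theta_N=c\vartheta_{\lceil N/2\rceil}$. □

The proof used only the firm nonexpansiveness of $P$. Theorem 1 therefore also holds for the inclusion $v\in f(x)+A(x)$, where $A$ is any maximal monotone operator and $P=(I+\lambda A)^{-1}$.

## 4. Optimality of the Rate

The notation of this section is independent of Section 3. Fix a positive nonincreasing square-summable sequence $\{\theta_N\}$. Replacing it by a larger one, we may assume $\theta_N\ge1/N$. We construct a random increasing function $\phi:\mathbb R\to\mathbb R$ that is hard to invert.

**Scales.** Since $N\theta_N^2\to0$, we can choose increasing integers $n_i$ with $\sum_N\theta_{\max\{N,n_i\}}^2\le2^{-i}$. The sequence $\theta'_N=(\sum_i\theta^2_{\max\{N,n_i\}})^{1/2}$ is nonincreasing and square-summable, and $\theta'_N/\theta_N\to\infty$. Put $M_0=4$ and, for $j\ge1$,
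$$K_j=\max\{4,\lfloor1/\theta'_{\lceil j/3\rceil}\rfloor\},\qquad M_j=\min\{M_{j-1}+1,K_j\}.$$
Then $M_j\ge\min\{K_{\lceil j/2\rceil},j/2\}$. So the numbers $a_j=1/M_j$ satisfy
$$a_j/2\le a_{j+1}\le a_j\le\tfrac14,\qquad\sum_ja_j^2<\infty,\qquad a_{3N}/\theta_N\to\infty. \tag{10}$$
Put $\ell_0=1$ and $\ell_{j+1}=a_j\ell_j$. The intervals $[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$, form generation $j$. Each has $M_j$ children.

**The function.** Give every interval $I$ two parameters $u_I,u'_I$, all independent and uniform on $[-1,1]$. Start with $\phi_0(x)=3x/2$. Suppose that $\phi_j$ has slope $m_I\in(1,2)$ on $I=[\alpha,\alpha+\ell_j)$, and put $\mu_I=\min\{m_I-1,2-m_I\}$. Define
$$\phi_{j+1}(\alpha+s\ell_j)=\phi_j(\alpha+s\ell_j)+\ell_ja_j\mu_I\,s(1-s)(u_I+u'_Is)$$
for $s=0,a_j,2a_j,\dots,1$, and interpolate linearly. The slope on a child is
$$m_I+\epsilon\min\{m_I-1,2-m_I\},\qquad|\epsilon|\le2a_j\le\tfrac12. \tag{11}$$
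Here $\epsilon$ depends only on the child and on $u_I,u'_I$, and its average over the children is zero.

All slopes thus stay in $(1,2)$, and $|\phi_{j+1}-\phi_j|\le\ell_{j+1}/4$. The uniform limit $\phi$ has difference quotients in $[1,2]$ and satisfies $|\phi-\phi_j|\le\ell_{j+1}$. It agrees with $\phi_j$ at the endpoints of generation $j$.

For $v\in\mathbb R$, let $I_j$ be the interval of generation $j$ that contains $x^*=\phi^{-1}(v)$. It also contains $\bar x_j=\phi_j^{-1}(v)$, and $|\bar x_j-x^*|\le\ell_{j+1}$. Put
$$\mu_j=\mu_{I_j},\qquad\tau_j=\max\{a_j,\ \operatorname{dist}(\bar x_j,\partial I_j)/\ell_j\}.$$

**Lemma 9.** *For every choice of the parameters and almost every $v$, there is $c$ such that, for all large $j$,*
$$\prod_{i<j}\mu_i\tau_i\ge c^{-j},\qquad\operatorname{dist}(x^*,\partial I_j)\ge2^{-j}\ell_j.$$

*Proof.* As $\phi$ is bi-Lipschitz, we may take $x^*$ uniformly distributed on an interval of generation 0. The second inequality follows from the Borel–Cantelli lemma.

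By (11), the quantities $(m_{I_{j+1}}-1)/(m_{I_j}-1)-1$ are martingale differences bounded by $2a_j\le1/2$. By (10), their sum and the sum of their squares converge almost everywhere. Hence $m_{I_j}-1$ has a positive limit. The same argument applies to $2-m_{I_j}$, so $\inf_j\mu_j>0$.

Let $I_{j+1}$ be child number $i_j\ge1$, counted from the nearer end of $I_j$. Then $\tau_j\ge\max\{1,i_j-2\}a_j\ge i_ja_j/3$. The $i_j$ are independent, and $\mathbb E(i_ja_j)^{-1/2}\le4$. Lemma 1 and the Borel–Cantelli lemma give the required bound on $\prod\tau_i$. □

Now fix $v$, a method, its seed and an integer $N$. Consider the list of its first $N$ queries followed by $\tilde x_N$. Let $q_j$ be the first member of the list that lies in $I_j$, and let $N_j$ be its position, with $N_j=\infty$ if there is none. Put
$$R_j=\max\{|\phi_j(q_j)-v|,\ell_{j+1}\},\qquad X_j=\max\Big\{1,\ \frac{a_j^{N_{j+1}-N_j}R_j}{R_{j+1}}\Big\},$$
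with $X_j=1$ if $N_{j+1}=\infty$. Note that $R_j\le2\ell_j$. The number $X_j$ measures progress beyond a factor $a_j$ per evaluation.

Let $\mathcal G_j$ be generated by $I_j$ and by the parameters of all intervals not contained in $I_j$. These $\sigma$-algebras increase with $j$. The $\sigma$-algebra $\mathcal G_j$ determines $\phi_j$ and the values of $\phi$ outside $I_j$. Hence it determines $N_j,q_j,R_j,\mu_j,\tau_j$. The event $\{I_j=I\}$ depends only on the parameters of the strict ancestors of $I$. So, given $\mathcal G_j$, the parameters of $I_j$ and its descendants are still independent and uniform.

**Lemma 10.** *There is an absolute constant $c$ such that $\mathbb E[\mu_j\tau_jX_j^{1/2}\mid\mathcal G_j]\le c$.*

*Proof.* We may assume $N_j<\infty$. Condition also on all parameters except the pair $(u,u')$ of $I_j$. Translate, and rescale both axes equally, so that $I_j=[0,1)$. Drop the index $j$ from $a,\mu,\tau,q,\bar x$.

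We have $R_j\le2$ and $R_{j+1}\ge a^2/2$. Thus $X_j\le4/a^2$ always, and $X_j\le4$ if $N_{j+1}\ge N_j+2$. The first bound proves the lemma when $\tau\le4a$, so assume $\tau>4a$. It suffices to prove
$$\mathbb P(X_j>t)\le\frac c{\mu\tau t}\qquad\text{for }t>32, \tag{12}$$
since integrating (12) gives $\mathbb EX_j^{1/2}\le c/(\mu\tau)$.

Let $h$ be the piecewise linear interpolant of $s(1-s)$ at the multiples of $a$. Then
$$\phi_{j+1}(s)=\phi_j(s)+a\mu h(s)\big(u+u'\pi(s)\big), \tag{13}$$
where $\pi(s)$ does not depend on $(u,u')$ and $|\pi(s)-s|\le a$. The interval $I_{j+1}$ always lies in $W=[\bar x-2a,\bar x+2a]$. Concavity gives $h(s)\ge\min\{s,1-s\}/4$, so $h\ge\tau/8$ on $W$. Two cases remain.

*Case A: $N_{j+1}=N_j$.* Here $q\in W$ and $R_j\le4a$. The event $X_j>t$ requires $|\phi_{j+1}(q)-v|<4a/t$. By (13), $\phi_{j+1}(q)$ has density at most $4/(a\mu\tau)$. This case contributes at most $32/(\mu\tau t)$ to (12).

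*Case B: $N_{j+1}=N_j+1$.* Put $d=|q-\bar x|$. If $d\le8a$, then $R_j\le16a$ and $X_j\le32$. So assume $d>8a$, in which case $R_j\le2d$. The next member $q'$ of the list is a function of the answer $\phi(q)$, and $X_j>t$ requires
$$q'\in W,\qquad|\phi_{j+1}(q')-v|<2ad/t. \tag{14}$$

Let $[s_0,s_1)$ be the child that contains $q$. We claim that some function $Y=Y(u,u')$ has three properties:

(a) $Y$ determines $\phi(q)$;

(b) $|Y|\le4$, and $(Y,u')$ has density at most $1/2$;

(c) if two parameter pairs have the same $Y$, then their difference $(\Delta u,\Delta u')$ satisfies $\Delta u+s\Delta u'=0$ for some $s\in[s_0,s_1]$.

The maps (11) are increasing in $m_I$. Hence both $\phi(q)-\phi(s_0)$ and $\phi(s_1)-\phi(q)$ are nondecreasing functions of $\phi(s_1)-\phi(s_0)$. When $(u,u')$ changes, the change in $\phi(q)$ therefore lies between the changes in $\phi(s_0)$ and $\phi(s_1)$, which are
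$$a\mu h(s_0)(\Delta u+s_0\Delta u')\quad\text{and}\quad a\mu h(s_1)(\Delta u+s_1\Delta u'). \tag{15}$$

If $s_0=0$, then $Y=u+s_1u'$ has the three properties. If $s_1=1$, so does $Y=u+s_0u'$. Otherwise $h(s_1)/h(s_0)\in[1/2,2]$, and we take
$$Y=\frac{\phi(q)-\phi^0(q)}{a\mu h(s_0)},$$
where $\phi^0$ corresponds to $u=u'=0$. Property (a) is clear, and (15) gives (c) and $|Y|\le4$. It also shows that, for fixed $u'$, the function $Y$ increases in $u$ at rate at least $1/2$. This gives the density bound and proves the claim.

Consider two parameter pairs that satisfy (14) and have the same $Y$. They have the same $q'$ by (a). With $s$ from (c), we have $|\pi(q')-s|\ge d-4a\ge d/2$. Subtracting the two instances of (13) at $q'$ gives
$$a\mu\,\frac\tau8\,|\Delta u'|\,\frac d2\le\frac{4ad}t.$$
So for each value of $Y$, condition (14) confines $u'$ to a set of diameter at most $64/(\mu\tau t)$. By (b), this case contributes at most $256/(\mu\tau t)$. This proves (12). □

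**Theorem 2.** *Let $n\ge1$, and let $\{\theta_N\}$ be positive, nonincreasing and square-summable. For every method there is a 1-strongly monotone, 2-Lipschitz continuous gradient mapping $f:\mathbb R^n\to\mathbb R^n$ with the following property. For problem (1) with $C=\mathbb R^n$ and $g=0$, for almost every $v$, almost surely,*
$$\|\tilde x_N-x^*\|\ge\theta_N^N\quad\text{for all large }N.$$

*Proof.* Take $f(x)=(\phi(x_1),x_2,\dots,x_n)$. Only the first coordinate of an answer carries information, so after fixing $v_2,\dots,v_n$ we may assume $n=1$.

Fix $v$ and the seed. By Lemmas 1 and 10, the variables $X_i$ belonging to a given $N$ satisfy
$$\prod_{i<3N}\mu_i\tau_iX_i^{1/2}\le(2c)^{3N} \tag{16}$$
except with probability at most $2^{-3N}$. Almost surely, then, (16) holds for all large $N$. By Fubini's theorem, we can fix the parameters so that this is true for almost every $v$ and almost every seed. Lemma 9 then gives $\prod_{i<3N}X_i\le c^N$ for all large $N$.

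Let $j=j(N)$ be the largest integer with $2^{-j}\ell_j\ge\theta_N^N$. Then $j\to\infty$. Since $a_i=o(i^{-1/2})$ and $\theta_N\ge1/N$, we have $j<3N$ for large $N$. Maximality of $j$ gives
$$\ell_j<2^{j+1}M_j\theta_N^N\le c^N\theta_N^N.$$

Suppose that $|\tilde x_N-x^*|<\theta_N^N$ for some large $N$. By Lemma 9, $\tilde x_N\in I_j$, so $N_j-N_0\le N$. Multiplying the inequalities $R_{i+1}\ge a_i^{N_{i+1}-N_i}R_i/X_i$ for $i<j$ gives
$$2\ell_j\ge R_j\ge\frac{R_0\,a_{3N}^N}{\prod_{i<3N}X_i}\ge\frac{a_{3N}^N}{4c^N}.$$
Thus $a_{3N}\le c\theta_N$. By (10), this holds for only finitely many $N$. □

Let $N(\varepsilon)$ be the least number of evaluations from which on all reports are within $\varepsilon$ of $x^*$.

**Corollary 1.** *Under $(A_1)$, for almost every $v$ satisfying $(A_2)$, the proximal secant algorithm almost surely has*
$$\limsup_{\varepsilon\to0}N(\varepsilon)\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\le2.$$
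*For every method and every $n$, there are $f,g,C$ satisfying $(A_1)$ for which the corresponding lower limit is almost surely at least 2 for almost every $v$.*

*Proof.* A nonincreasing square-summable sequence is $o(N^{-1/2})$, so Theorem 1 gives error at most $N^{-N/2}$ for large $N$. For the lower bound, apply Theorem 2 with $\theta_N=1/(\sqrt N\ln(N+1))$. Both bounds have the form $\exp(-(\tfrac12+o(1))N\ln N)$, and solving for $N$ gives the claims. □

## 5. Conclusions

For monotone Lipschitz mixed variational inequalities in $\mathbb R^n$ with a generic linear term, square summability characterizes the attainable asymptotic rate. A randomized algorithm with asymptotically one proximal operator per iteration reaches error $\theta_N^N$ for some nonincreasing square-summable $\{\theta_N\}$, and no method can guarantee a prescribed sequence of this kind.

The results count oracle calls in exact arithmetic, and each iteration also needs dense linear algebra in dimension $n$. We have not bounded the number of iterations before the fast rate begins. For the exceptional linear terms the algorithm still converges whenever a solution exists, but it need not select the nearest solution as the algorithm of [1] does.
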